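# Complexity Results for Manipulation and Bribery of Majority-Preserving and Approximate Kemeny Procedures in Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Haan showed that manipulation, bribery and control of the Kemeny judgment aggregation procedure are $\Sigma^p_2$-complete. We study how far these results extend in the formula-based framework. All fourteen of his manipulation and bribery problems are $\Sigma^p_2$-hard under randomized reductions for *every* majority-preserving procedure. The reductions are deterministic if the procedure is anonymous and treats issues symmetrically. We then consider the manipulation problems in which one favorable outcome suffices. For an odd number $p\ge3$ of individuals, they are $\Sigma^p_2$-hard under randomized reductions for *every* procedure that approximates the Kemeny score within a factor $1+c/p$, where $c>0$ is an absolute constant. The order $1/p$ is optimal unless the Polynomial Hierarchy collapses: we construct a procedure with factor $1+4/(p-4)$, for $p\ge5$, for which these problems lie in $\mathrm{P}^{\mathrm{NP}}$.

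## 1 Introduction

Judgment aggregation combines individual opinions on logically related issues into a group opinion. Reasonable procedures for this task can be manipulated [7], and so it matters how hard it is to find a manipulation. De Haan [13] showed that manipulation, bribery and control of the Kemeny procedure are $\Sigma^p_2$-complete. He proposed carrying out the same analysis for other procedures, so that procedures can be compared by their resistance to strategic behavior.

His reductions rely on Kemeny scores that differ by a single point. This suggests that the hardness depends on the exact definition of the procedure, and that every other procedure needs its own proof. We show that, for manipulation and bribery, neither is the case.

**Contributions.** We consider the seven variants of manipulation and the seven variants of bribery from [13], in the formula-based framework. Three variants of each are *existential*: one favorable outcome among tied outcomes suffices. We have two main results.

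1. **One axiom implies hardness.** A procedure is majority-preserving if, whenever the majority judgments are consistent, it returns exactly their consistent completions. For every such procedure, all fourteen problems are $\Sigma^p_2$-hard (Theorems 2 and 9). The reductions for the existential variants are randomized, and they become deterministic for anonymous procedures that treat issues symmetrically. In particular, all fourteen problems are $\Sigma^p_2$-complete for the Slater, Young and leximax procedures.

2. **Hardness survives approximation up to a factor $1+\Theta(1/p)$.** For odd $p\ge3$, existential manipulation with $p$ individuals is $\Sigma^p_2$-hard under randomized reductions for every $(1+c/p)$-approximation of the Kemeny procedure. For one explicit procedure, which is a $(1+4/(p-4))$-approximation for all $p\ge5$, it lies in $\mathrm P^{\mathrm{NP}}$ (Theorem 12).

Two further results limit the first one, assuming that the Polynomial Hierarchy does not collapse. No single deterministic reduction to existential manipulation works for all majority-preserving procedures (Proposition 7). The hardness of brave control by adding or deleting issues does not extend to all of them (Proposition 11).

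The difficulty is that a procedure may behave arbitrarily when the majority is inconsistent. It could, for instance, always act against the manipulator that the reduction has chosen. We prevent this by splitting a solution of a quantified Boolean formula into three shares, one per individual. Any two shares can be sampled without knowing the solution. All three together make the majority inconsistent, so the procedure must overrule two individuals on some issue. This benefits the third, and the procedure cannot tell which of the three is the manipulator.

**Worst-case Complexity.** As in [13], the lower bounds concern the worst case, and the agenda is part of the input. They say nothing about a fixed agenda, or about particular families of agendas such as those that encode rankings.

**Related Work.** The closest work is [13]. The complexity of manipulation and bribery has also been studied for premise-based procedures [1, 11]; see [2] for a survey. Endriss, Grandi and Porello [11] give complexity results for axiomatically defined classes of procedures, for the different problem of agenda safety. In the setting of apportionment, Bredereck et al. [4] show NP-hardness of bribery for an axiomatically defined class of methods. We know of no earlier lower bound for manipulation that covers all majority-preserving procedures, or all close approximations of the Kemeny procedure.

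Impossibility theorems [7, 16] show that manipulable profiles exist, but not that they are hard to recognize. Botan and Endriss [3] study manipulation from and to profiles with a consistent majority, under unweighted Hamming preferences.

We use three ideas from elsewhere. Proposition 3 adapts the encoding that Eiter and Gottlob [8] used for reasoning with minimal models. The shares in Lemma 4 are those of the three-out-of-three visual secret sharing scheme of Naor and Shamir [17]. Proposition 14 builds on the observation that a Kemeny manipulator may as well report the desired outcome [12].

**Outline.** Section 2 contains the definitions. Sections 3, 4 and 5 treat manipulation, bribery and control of majority-preserving procedures. Section 6 treats approximations of the Kemeny procedure, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Complexity Theory

We write $\Delta^p_2=\mathrm P^{\mathrm{NP}}$ and $\Sigma^p_2=\mathrm{NP}^{\mathrm{NP}}$. All our reductions start from the $\Sigma^p_2$-complete problem $\mathrm{QSat}_2$ [18] of deciding whether
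$$\varphi=\exists x_1,\dots,x_n.\,\forall y_1,\dots,y_m.\,\psi$$
is true, where $n\geq1$. A *witness* is an $\alpha\in\{0,1\}^n$ such that $\psi(\alpha,\beta)$ holds for all $\beta\in\{0,1\}^m$.

Hardness refers to polynomial-time many-one reductions unless we say otherwise. A *randomized reduction* runs in polynomial time, always maps false formulas to no-instances, and maps true formulas to yes-instances with at least inverse-polynomial probability.

Suppose that a problem in $\Delta^p_2$ is $\Sigma^p_2$-hard in this sense. Repeating the reduction and fixing its random bits gives $\Sigma^p_2\subseteq\Pi^p_2/\mathrm{poly}$, and so the Polynomial Hierarchy collapses [19].

### 2.2 Judgment Aggregation

An *agenda* $\Phi$ consists of finitely many propositional formulas, called *issues*, and their negations. An *integrity constraint* $\Gamma$ is a propositional formula, which may contain variables that do not occur in $\Phi$. A subset of $\Phi$ is *consistent* if it is satisfiable together with $\Gamma$.

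By a *judgment set* we mean a subset of $\Phi$ that contains exactly one of each issue and its negation. We identify judgment sets with 0/1 vectors indexed by the issues, and we write $\overline J$ for the complementary vector of $J$. The consistent judgment sets form the set $\mathcal J(\Phi,\Gamma)$. A *profile* is a sequence $\mathbf J=(J_1,\dots,J_p)$ of consistent judgment sets.

A *procedure* $F$ assigns to each $\Phi$, $\Gamma$ and $\mathbf J$ a nonempty set $F(\mathbf J)\subseteq\mathcal J(\Phi,\Gamma)$ of *outcomes*. We do not assume that $F$ is computable. Let $\mathrm{maj}(\mathbf J)$ be the set of formulas that more than half of the individuals accept, and let
$$\mathrm{ext}(\mathbf J)=\{J\in\mathcal J(\Phi,\Gamma):\mathrm{maj}(\mathbf J)\subseteq J\}.$$
A procedure $F$ is:

- *majority-preserving* if $F(\mathbf J)=\mathrm{ext}(\mathbf J)$ whenever $\mathrm{ext}(\mathbf J)\ne\emptyset$;
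- *weakly majority-preserving* if $F(\mathbf J)\subseteq\mathrm{ext}(\mathbf J)$ whenever $\mathrm{ext}(\mathbf J)\ne\emptyset$;
- *resolute* if it always returns exactly one outcome;
- *anonymous* if the order of the individuals is irrelevant;
- *issue-symmetric* if $F(\pi\mathbf J)=\pi F(\mathbf J)$ for every permutation $\pi$ of $\Phi$ that commutes with negation and maps $\mathcal J(\Phi,\Gamma)$ onto itself.

Let $d$ be the Hamming distance and let $\mathrm{Dist}(J,\mathbf J)=\sum_i d(J,J_i)$. Let $\mathrm{opt}(\mathbf J)$ be the minimum of $\mathrm{Dist}(J,\mathbf J)$ over consistent $J$. The *Kemeny procedure* returns the minimizers.

The Kemeny, Slater, Young, leximax, ranked agenda and maximal Condorcet procedures, in their usual irresolute forms, are majority-preserving [15]. It is immediate from their definitions that they are anonymous and issue-symmetric. Breaking their ties in any way gives a resolute, weakly majority-preserving procedure.

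### 2.3 Goals of Strategic Behavior

A strategic agent changes a profile $\mathbf J$ into a profile $\mathbf J'$. Let $O=F(\mathbf J)$ and $N=F(\mathbf J')$ be the old and new outcomes.

In five variants, the agent has a *target* $T\in\mathcal J(\Phi,\Gamma)$ and a weight function $w$ from issues to nonnegative integers. The *loss* $\lambda(J)$ is the total weight of the issues on which $J$ and $T$ differ. In the two *exact* variants, the agent instead has a set $L\subseteq\Phi$ of desired conclusions. The success conditions of [13] are as follows.

| Variant | Success condition | Type |
|---|---|---|
| optimistic | $\min_N\lambda<\min_O\lambda$ | existential |
| superoptimistic | $\min_N\lambda<\max_O\lambda$ | existential |
| brave exact | $L\subseteq J$ for some $J\in N$ | existential |
| cautious | $\max_N\lambda<\min_O\lambda$ | universal |
| pessimistic | $\max_N\lambda<\max_O\lambda$ | universal |
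| safe superoptimistic | $\max_N\lambda\le\min_O\lambda$ and $\min_N\lambda<\max_O\lambda$ | universal |
| cautious exact | $L\subseteq J$ for all $J\in N$ | universal |

An *NP-description* of a set of judgment sets is a nondeterministic circuit that accepts exactly its members. Binary search gives the following.

**Observation 1.** *Given an NP-description of a set, one can do the following in polynomial time with an NP oracle: test the set for emptiness, compute the minimum and maximum loss on it, and test whether some or all of its members include $L$.*

## 3 Manipulation

Each of the seven success conditions gives a variant of the following problem. Since $F$ need not be anonymous, the manipulator is named in the input.

> **Manipulation$(F)$**
>
> *Instance:* $\Phi$, $\Gamma$, a profile $\mathbf J$, an individual $i$, and either $w$ or $L$. The target is $J_i$.
>
> *Question:* Can the success condition be met by replacing $J_i$ with some $J'\in\mathcal J(\Phi,\Gamma)$?

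We call a judgment set *reachable* if it is an outcome for some report $J'$. The answer to an existential variant depends only on the old outcomes and on the set of reachable judgment sets.

### 3.1 Complexity Results

**Theorem 2.** *Let $F$ be a procedure and let $p\ge3$ be odd.*

1. *If $F$ is majority-preserving, then the universal variants of Manipulation$(F)$ are $\Sigma^p_2$-hard, even for four individuals, unit weights and $|L|=1$.*
2. *If $F$ is weakly majority-preserving, then the existential variants are $\Sigma^p_2$-hard under randomized reductions, even for $p$ individuals, weights in $\{0,1\}$ and $|L|=1$. If $F$ is also resolute, then this holds for all seven variants.*
3. *If $F$ is weakly majority-preserving, anonymous and issue-symmetric, then the reductions for the existential variants can be made deterministic.*

The three parts are Propositions 3, 5 and 6.

**Proposition 3.** *Part 1 of Theorem 2 holds.*

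*Proof.* Let $\gamma=n+m+2$. The issues are the variables $x_j,x'_j$ for $j\in[n]$, the variables $y_1,\dots,y_m$, and further variables $g_1,\dots,g_\gamma,f_1,f_2,h$. The constraint $\Gamma$ is the disjunction of seven formulas of polynomial size that describe the rows of Table 1. Here $\alpha$ ranges over $\{0,1\}^n$, and the row $R_{\alpha,\beta}$ is present exactly when $\psi(\alpha,\beta)$ is false.

| | $x$ | $x'$ | $y$ | $g$ | $f_1$ | $f_2$ | $h$ |
|---|---|---|---|---|---|---|---|
| $T$ | 1 | 1 | 1 | 1 | 1 | 0 | 1 |
| $B$ | 1 | 1 | 1 | 0 | 1 | 0 | 0 |
| $C$ | 1 | 1 | 1 | 0 | 0 | 1 | 0 |
| $D$ | 0 | 0 | 0 | 1 | 0 | 0 | 0 |
| $D'$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $A_\alpha$ | $\alpha$ | $\overline\alpha$ | 0 | 1 | 0 | 0 | 0 |
| $R_{\alpha,\beta}$ | $\alpha$ | $\overline\alpha$ | $\beta$ | 0 | 0 | 0 | 0 |

*Table 1: The consistent judgment sets in the proof of Proposition 3.*

The profile is $(T,B,C,D)$, the manipulator is individual 1, all weights are 1, and $L=\{g_1\}$. Then $\lambda(A_\alpha)=\gamma$ and $\lambda(B)=\gamma+1$. Call $C$, $D'$ and the sets $R_{\alpha,\beta}$ *bad*. Every bad set rejects $g_1$ and has loss greater than $\gamma+1$.

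The truthful majority accepts all $x_j$, $x'_j$ and $y_j$, rejects $f_2$ and $h$, and is tied elsewhere. Hence $O=\{B\}$.

Suppose that $\alpha$ is a witness. The majority of $(A_\alpha,B,C,D)$ accepts the $n$ variables among the $x_j,x'_j$ that $A_\alpha$ accepts. It rejects $f_1,f_2,h$ and is tied elsewhere. No row $R_{\alpha,\beta}$ is present, so $N=\{A_\alpha\}$. All four universal conditions hold.

Now suppose that $\varphi$ is false.

*Claim. Let $\mathbf K$ be a profile of four individuals with $\mathrm{ext}(\mathbf K)\neq\emptyset$. Suppose that at least two individuals report a member of $\{B,C\}$ and that at most one reports $T$. Then $N=F(\mathbf K)$ and $O=\{B\}$ satisfy no universal condition.*

A majority rejects $h$, so $T\notin N$. Two individuals reject every $g_j$ and accept every $y_j$, so $\mathrm{maj}(\mathbf K)$ contains no $g_j$ and no $\neg y_j$. Hence $D\in N$ implies $D'\in N$. Likewise, $A_\alpha\in N$ implies $R_{\alpha,\beta}\in N$, where $\beta$ is chosen so that $\psi(\alpha,\beta)$ is false. So either $N=\{B\}$, or $N$ contains a bad set. In both cases all four conditions fail, which proves the claim.

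It remains to check that $\mathrm{ext}(J',B,C,D)\neq\emptyset$ for every consistent $J'$. We have seen this for $J'=T$. Every other $J'$ contains $\neg h$, which is the only formula common to $B$, $C$ and $D$. So $J'$ contains every formula with three supporters, and $J'\in\mathrm{ext}(J',B,C,D)$. ∎

This proof only visits profiles with a consistent majority. For the existential variants we use profiles with an inconsistent majority, on which we know nothing about $F$.

**The construction.** The issues are $4n$ variables, divided into $n$ *blocks* of four. Let $\theta_j$ express that at least three variables of block $j$ are true, and let $\eta_j$ express that an even number of them are true. Put
$$\Gamma=\eta_1\vee\dots\vee\eta_n\vee\neg\psi(\theta_1,\dots,\theta_n,y_1,\dots,y_m).$$
The variables $y_j$ are not issues. A judgment set *spells* $\alpha\in\{0,1\}^n$ if it has exactly $1+2\alpha_j$ ones in block $j$, for every $j$. Thus a judgment set is inconsistent if and only if it spells a witness.

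A pair $(B,C)$ of judgment sets is *orthogonal* if, in every block, the four pairs of values $(B(q),C(q))$ are $00,01,10,11$ in some order. In that case $B$, $C$ and $\overline B$ have two ones in each block, and so they are consistent. Let $Q(B,C)$ be the set of the $2n$ issues on which $B$ and $C$ agree.

For $i\in[3]$, let $[i,J,B,C]$ be the following profile of $p$ individuals. Individual $i$ reports $J$. The other two individuals in $[3]$ report $B$ and $C$, in this order. They are followed by $(p-3)/2$ all-zero vectors and $(p-3)/2$ all-one vectors. These *padding* vectors are consistent and do not affect the majority.

Let $(B,C)$ be orthogonal and let $q\in Q(B,C)$. We call $(i,B,C,q)$ *overturnable* if, for some consistent $J$, some outcome in $F([i,J,B,C])$ disagrees with $B$ and $C$ on $q$.

**Lemma 4.**

1. *If $\varphi$ is false and $F$ is weakly majority-preserving, then no tuple is overturnable.*
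2. *Let $\varphi$ be true and let $F$ be any procedure. Choose $i\in[3]$ and an orthogonal pair $(B,C)$ uniformly and independently. With probability at least $1/3$, some $q\in Q(B,C)$ makes $(i,B,C,q)$ overturnable.*

*Proof.* If $\varphi$ is false, every judgment set is consistent. Then $F$ returns the majority, which agrees with $B$ and $C$ on $Q(B,C)$. This proves part 1.

For part 2, fix a witness $\alpha$. Regard a triple of judgment sets as a matrix with three rows. Let $P_\alpha$ consist of the triples whose four columns in block $j$ are, in some order,
$$100,\ 010,\ 001,\ 111\quad\text{if }\alpha_j=0,\qquad\qquad 000,\ 011,\ 101,\ 110\quad\text{if }\alpha_j=1.$$
These are the columns of odd and of even parity, respectively. A column of known parity is determined by any two of its entries. Hence, for each $i$, deleting row $i$ is a bijection from $P_\alpha$ to the set of orthogonal pairs. In particular, all three rows are consistent.

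We can therefore sample $(i,B,C)$ by choosing a uniform triple in $P_\alpha$, choosing $i$ independently, and deleting row $i$.

Fix the triple, and fix an outcome $J^*$ of the profile formed by this triple and the padding. The majority of this profile spells $\alpha$ and is inconsistent. So $J^*$ differs from the majority on some issue $q$. Two of the three rows agree with the majority on $q$. With probability $1/3$, the index $i$ is that of the remaining row, and then $(i,B,C,q)$ is overturnable. ∎

**Proposition 5.** *Part 2 of Theorem 2 holds.*

*Proof.* Choose $(i,B,C)$ as in Lemma 4, and choose $q\in Q(B,C)$ uniformly. The profile is $[i,\overline B,B,C]$ and the manipulator is $i$. The weight is 1 on $Q(B,C)$ and 0 elsewhere. The set $L$ consists of the literal on $q$ that $B$ rejects.

The truthful majority is $C$, so $O=\{C\}$. Its loss is $2n$, the largest possible value. An outcome has smaller loss exactly when it disagrees with $B$ and $C$ somewhere on $Q(B,C)$. It includes $L$ exactly when it disagrees with them on $q$.

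By Lemma 4, a false formula always gives a no-instance of every variant. A true formula gives a yes-instance of the optimistic and superoptimistic variants with probability at least $1/3$, and of the brave exact variant with probability at least $1/(6n)$.

If $F$ is resolute, the five variants with weights coincide, and so do the two exact variants. ∎

**Proposition 6.** *Part 3 of Theorem 2 holds.*

*Proof.* Let $G$ be the group of the $2n$ maps on $\{0,1\}^n$ generated by the cyclic shift and by complementation. Replace $\psi(x,y)$ with $\bigvee_{\sigma\in G}\psi(\sigma x,y^\sigma)$, using a separate copy $y^\sigma$ of the universal variables for each $\sigma$. Now $\alpha$ is a witness if and only if some $\sigma\alpha$ was one before. So the truth value of $\varphi$ is unchanged, and the set of witnesses is closed under $G$.

The following operations therefore preserve $\mathcal J(\Phi,\Gamma)$:

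- (a) shifting the blocks cyclically;
- (b) exchanging every issue with its negation;
- (c) permuting the issues within a block.

They also preserve orthogonality, and they preserve the padding up to order. Since $F$ is issue-symmetric and anonymous, they preserve overturnability. By anonymity, overturnability does not depend on $i$.

These operations act transitively on the triples $(B,C,q)$. Indeed, (a) moves $q$ to the first block, (b) ensures that $B(q)=C(q)=0$, and (c) sorts every block into the order $00,01,10,11$.

If $\varphi$ is true, then some tuple is overturnable by Lemma 4, and hence every tuple is. So the reduction of Proposition 5 can use any fixed tuple. ∎

### 3.2 The Need for Randomization

The reduction of Proposition 5 is one algorithm that works for all $F$. It has no deterministic counterpart unless the Polynomial Hierarchy collapses, even if adaptive queries are allowed.

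**Proposition 7.** *Suppose that one deterministic polynomial-time algorithm decides $\mathrm{QSat}_2$ with oracle access to the existential variants of Manipulation$(F)$, for every anonymous majority-preserving $F$. Then $\Sigma^p_2=\Delta^p_2$.*

*Proof.* Suppose that each set $\mathcal J(\Phi,\Gamma)$ is given a linear order $\prec$, and let $E$ denote its least element. Define $F_\prec(\mathbf J)$ as follows. As long as the majority is inconsistent, replace one copy of the greatest member of the profile by $E$. Then return the consistent completions of the majority. The process ends after at most $p$ replacements, and $F_\prec$ is anonymous and majority-preserving.

We simulate the algorithm with an NP oracle, and we construct $\prec$ along the way. For each pair $(\Phi,\Gamma)$, list the consistent judgment sets that have appeared in queried profiles, in order of first appearance. This list will be an initial segment of $\prec$.

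Consider a query with profile $\mathbf J$ and manipulator $i$. Check with the oracle that it is a valid instance, and update the list. For any profile of listed sets, we can carry out the replacements and obtain an NP-description of the outcomes. This applies in particular to $\mathbf J$.

Now let $J'$ be a consistent report that is not listed. Then $J'$ is the unique greatest member of the profile $(\mathbf J_{-i},J')$. So the set of outcomes is $\mathrm{ext}(\mathbf J_{-i},J')$ if this set is nonempty, and $F_\prec(\mathbf J_{-i},E)$ otherwise. As $E$ is listed, the set of reachable judgment sets is
$$\bigcup_{J'\in\mathcal J(\Phi,\Gamma)}\mathrm{ext}(\mathbf J_{-i},J')\ \cup\ \bigcup_{J'\text{ listed}}F_\prec(\mathbf J_{-i},J').$$
We can construct an NP-description of this set, and the set does not depend on how the list is continued. So we can answer the query by Observation 1.

At the end, extend all lists to linear orders. All our answers are correct for the resulting procedure $F_\prec$, so the output of the algorithm is correct. Thus $\mathrm{QSat}_2\in\Delta^p_2$. ∎

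### 3.3 Weaker Axioms

Part 2 of Lemma 4 assumes nothing about $F$. For resolute procedures, this lets us weaken the hypothesis further.

**Proposition 8.** *Let $F$ be resolute, and suppose that the following hold for three individuals.*

1. *If two individuals report the same judgment set, then it is the outcome.*
2. *If all judgment sets for the agenda are consistent, then no individual can lower their loss by misreporting, for any weights.*

*Then the five variants of Manipulation$(F)$ with weights are $\Sigma^p_2$-hard under randomized reductions.*

*Proof.* Use the random profile $[i,\overline B,B,C]$ of Proposition 5 with $p=3$, and give weight 1 to $q$ and weight 0 to all other issues. Let a fair coin decide whether the manipulator is $i$ or the individual who holds $B$. If $\varphi$ is false, this is a no-instance by condition 2.

If $\varphi$ is true, then $(i,B,C,q)$ is overturnable with probability at least $1/(6n)$. Suppose that it is. If the truthful outcome agrees with $B$ on $q$, then $i$ can gain. Otherwise the holder of $B$ gains by reporting $C$, by condition 1. So we obtain a yes-instance with probability at least $1/(12n)$. ∎

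### 3.4 Trivial Integrity Constraints and Constraint-Based Judgment Aggregation

Theorem 2 also holds with $\Gamma=\top$. In both constructions the all-zero vector is consistent. So we can replace each issue $z$ by $z\wedge\Gamma$ and drop the constraint, without changing the set of consistent vectors.

In the constraint-based framework, the issues are variables and $\Gamma$ contains no other variables. Part 1 of Theorem 2 holds there with the same proof. Parts 2 and 3 hold in the extended constraint-based framework of [13], which allows additional variables.

Without additional variables, parts 2 and 3 fail unless the Polynomial Hierarchy collapses. To see this, define
$$F_{\mathrm{all}}(\mathbf J)=\begin{cases}\mathrm{ext}(\mathbf J)&\text{if }\mathrm{ext}(\mathbf J)\neq\emptyset,\\ \mathcal J(\Phi,\Gamma)&\text{otherwise.}\end{cases}$$
This procedure is majority-preserving, anonymous and issue-symmetric. In the constraint-based framework with odd $p$, its outcomes can be recognized in polynomial time. Hence the old outcomes and the reachable sets have NP-descriptions, and the existential variants are in $\Delta^p_2$.

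## 4 Bribery

The same seven success conditions give the variants of bribery.

> **Bribery$(F)$**
>
> *Instance:* $\Phi$, $\Gamma$, a profile $\mathbf J$, a budget $k$, and either a target $T$ with weights $w$, or a set $L$.
>
> *Question:* Can the success condition be met by replacing at most $k$ members of $\mathbf J$ with consistent judgment sets?

### 4.1 Complexity Results

**Theorem 9.** *All three parts of Theorem 2 hold for Bribery$(F)$, under the same assumptions on $F$ and with the same kinds of reductions, even for $k=1$.*

*Proof.* For part 1, use Table 1 with the profile $(B,B,C,D)$, the target $T$, unit weights and $L=\{g_1\}$. The majority agrees with $B$ on all issues except $f_1$, where it is tied. So $O=\{B\}$. If $\alpha$ is a witness, bribing individual 1 to report $A_\alpha$ succeeds, as in Proposition 3.

Suppose that $\varphi$ is false. After the bribe, the profile either equals $(J',B,C,D)$ up to order, or contains two copies of $B$. In the first case, we have seen that the majority is consistent. In the second case, it is contained in $B$ and so is consistent as well. In both cases the claim in the proof of Proposition 3 shows that the bribe fails.

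For parts 2 and 3, choose $i,B,C,q,w,L$ as in Propositions 5 and 6. Use the profile $[i,B,B,C]$ and the target $\overline B$. Then $O=\{B\}$, and its loss is again the largest possible.

If $\varphi$ is false, $F$ always returns the majority. Every issue in $Q(B,C)$ has a majority margin of three, so one bribe cannot change it. If $\varphi$ is true, the briber can bribe $i$ and obtain every set of outcomes that the manipulator could obtain. ∎

**Corollary 10.** *All fourteen manipulation and bribery problems are $\Sigma^p_2$-hard for every anonymous, issue-symmetric, majority-preserving procedure. This includes the ranked agenda and maximal Condorcet procedures. They are $\Sigma^p_2$-complete for the Slater, Young and leximax procedures.*

*Proof.* Hardness follows from Theorems 2 and 9.

For membership, recall what the three procedures maximize over consistent $J$ [9, 15]. Slater maximizes $|J\cap\mathrm{maj}(\mathbf J)|$. Young maximizes the size of a subprofile whose majority is contained in $J$. Leximax lexicographically maximizes the numbers of formulas in $J$ that have $p,p-1,\dots$ supporters.

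In each case, binary search with an NP oracle finds the optimum, and the optimum yields an NP-description of the outcomes. As in [13], we can then guess the new profile and test the success condition by Observation 1. ∎

## 5 Control by Adding or Deleting Issues

In [13], control by adding issues and control by deleting issues lead to the same decision problems. The brave version is as follows. Here $\mathbf J|_{\Phi''}$ denotes the restriction of the profile to $\Phi''$.

> **Brave-Exact-Control$(F)$**
>
> *Instance:* Agendas $\Phi'\subseteq\Phi$, a constraint $\Gamma$, a profile $\mathbf J$ for $\Phi$, and a set $L\subseteq\Phi$.
>
> *Question:* Is there an agenda $\Phi''$ between $\Phi'$ and $\Phi$ such that some outcome in $F(\mathbf J|_{\Phi''})$ includes $L$?

This problem is $\Sigma^p_2$-complete for the Kemeny procedure [13]. The axioms of Corollary 10 do not imply this hardness, unless $\Sigma^p_2=\Delta^p_2$.

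**Proposition 11.** *Brave-Exact-Control$(F_{\mathrm{all}})$ is in $\Delta^p_2$.*

*Proof.* We may assume that $L\neq\emptyset$. If $\mathrm{maj}(\mathbf J)$ is inconsistent, then every consistent judgment set is an outcome for $\Phi''=\Phi$. So the answer is yes exactly when $L$ is consistent.

Otherwise, the majority is consistent on every subagenda. Then $\Phi''$ succeeds exactly when $L\subseteq\Phi''$ and $L\cup(\mathrm{maj}(\mathbf J)\cap\Phi'')$ is consistent. It suffices to test the smallest agenda that contains $\Phi'\cup L$. ∎

## 6 Approximations of the Kemeny Procedure

A procedure is *$\rho$-approximate for $p$ individuals* if $\mathrm{Dist}(J,\mathbf J)\le\rho\cdot\mathrm{opt}(\mathbf J)$ for every profile $\mathbf J$ of $p$ individuals and every outcome $J$. Such a procedure need not respect a consistent majority. For example, returning the best members of the profile is 2-approximate [10], and manipulation of that procedure is clearly in NP. We now determine how much accuracy must be given up before $\Sigma^p_2$-hardness can disappear.

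### 6.1 Complexity Results

**Theorem 12.**

1. *There is a constant $c>0$ with the following property. Let $p\ge3$ be odd, and let $F$ be $(1+c/p)$-approximate for $p$ individuals. Then the existential variants of Manipulation$(F)$ and Bribery$(F)$ are $\Sigma^p_2$-hard under randomized reductions, even for $p$ individuals and $k=1$. If $F$ is resolute, this holds for all variants.*
2. *There is an anonymous, issue-symmetric procedure $F^*$ that is $(1+\frac4{p-4})$-approximate for every number $p\ge5$ of individuals, and for which the existential variants of Manipulation$(F^*)$ are in $\Delta^p_2$.*

The two parts are Propositions 13 and 14. For the first, the construction of Section 3 does not suffice, because an approximate procedure may overturn a few issues even when $\varphi$ is false. We therefore protect the shares by an error-correcting code, and we add issues that signal when a share has been destroyed.

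We use the existence of explicit binary codes that correct a constant fraction of errors in polynomial time [5, 14], in the following form. There is a constant $0<\delta<1/2$ such that, given $n$ and $\ell_0$, one can construct in time polynomial in $n+\ell_0$ circuits
$$\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^\ell,\qquad\mathrm{Dec}:\{0,1\}^\ell\to\{0,1\}^n,\qquad \ell\ge\ell_0,$$
such that $\mathrm{Dec}(u)=r$ whenever $d(u,\mathrm{Enc}(r))\le\delta\ell$. The bound $\ell\ge\ell_0$ is obtained by padding the messages. We may also assume that each codeword has exactly $\ell/2$ ones, by appending its complement and halving $\delta$.

**Proposition 13.** *Part 1 of Theorem 12 holds with $c=\delta/6$.*

*Proof.* Take a code with $\ell\ge96np/\delta$.

*The agenda.* A *core* is a vector $z=(z_1,z_2,z_3)$ with three blocks $z_j\in\{0,1\}^\ell$. It is *admissible* if some block is constant, or if
$$\mathrm{Dec}(z_1)\oplus\mathrm{Dec}(z_2)\oplus\mathrm{Dec}(z_3)$$
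is not a witness.

There are $3\ell$ issues for the core, and $12n$ further issues $a_{j,s,v,e}$, where $j\in[3]$, $s\in[n]$ and $v,e\in\{0,1\}$. Let $\hat z$ be the judgment set with core $z$ that accepts $a_{j,s,v,e}$ exactly when both of the following hold:

- at least $\ell/2$ entries of $z_j$ equal $e$;
- $z_j$ is constant, or the $s$-th bit of $\mathrm{Dec}(z_j)$ differs from $v$.

A nondeterministic circuit of polynomial size recognizes the sets $\hat z$ with $z$ admissible. Using auxiliary variables for its gates, we obtain a constraint $\Gamma$ for which these are exactly the consistent judgment sets. From now on we specify reports by their cores.

*The instance.* We read indices in $[3]$ modulo 3. Let $S_i(r)$ be the core with $\mathrm{Enc}(r)$ in block $i$, zeros in block $i+1$, and ones in block $i+2$. It is admissible.

Choose $j\in[3]$, $s\in[n]$ and $e\in\{0,1\}$ uniformly. The manipulator is $i=j-1-e$. Thus $i\ne j$, and block $j$ of $S_i(r)$ is constantly $e$. The profile is as follows.

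- Each $i'\in[3]\setminus\{i\}$ reports $S_{i'}(r_{i'})$, for independent uniform $r_{i'}\in\{0,1\}^n$.
- Individual $i$ truthfully holds the all-$e$ core.
- As padding, there are $(p-3)/2$ all-zero cores and $(p-3)/2$ all-one cores.

Let $a=a_{j,s,v,e}$, where $v$ is the $s$-th bit of $r_j$. The manipulator's truthful set accepts $a$. We put $L=\{a\}$, and we give weight 1 to $a$ and weight 0 to all other issues.

*Claim. Consider a profile of $p$ individuals, and let $\mu$ be the majority of their cores. Suppose that $\mu$ is admissible, and that $\mu_j$ has the value $1-e$ wherever $\mathrm{Enc}(r_j)$ does. Then no outcome accepts $a$.*

Let $M$ be the total distance from $\mu$ to the reported cores, so that $M\le3\ell p/2$. The consistent set $\hat\mu$ has distance at most $M+12np$ to the profile. Since $p$ is odd, an outcome $\hat z$ has distance at least $M+d(z,\mu)$ to the profile. Hence
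$$d(z,\mu)\le\Big(1+\frac cp\Big)(M+12np)-M\le\frac{3c\ell}2+24np\le\frac{\delta\ell}2 .$$
In particular, there are at most $\delta\ell/2$ positions at which $z_j$ has the value $e$ and $\mathrm{Enc}(r_j)$ does not.

Suppose that at least $\ell/2$ entries of $z_j$ equal $e$. Exactly $\ell/2$ entries of $\mathrm{Enc}(r_j)$ do, so there are also at most $\delta\ell/2$ differences in the other direction. Thus $d(z_j,\mathrm{Enc}(r_j))\le\delta\ell<\ell/2$. It follows that $z_j$ is not constant and decodes to $r_j$. So $\hat z$ rejects $a$, which proves the claim.

In block $j$, the two non-manipulators in $[3]$ report $\mathrm{Enc}(r_j)$ and the constant $1-e$. So the second hypothesis of the claim holds whatever $i$ reports. In the truthful profile, block $i$ of the majority is constant, so the first hypothesis holds too. Hence all old outcomes reject $a$.

*False formulas.* If $\varphi$ is false, every core is admissible. By the claim, no report leads to an outcome that accepts $a$. So we have a no-instance of every variant.

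*True formulas.* Fix a witness $\alpha$, and define $r_i$ by $r_1\oplus r_2\oplus r_3=\alpha$. For every choice of $(j,s,e)$, the triple $(r_1,r_2,r_3)$ is uniform among the triples with sum $\alpha$. It is therefore independent of $(j,s,e)$.

By reporting $S_i(r_i)$, the manipulator produces the profile $S_1(r_1),S_2(r_2),S_3(r_3)$, followed by the padding. This profile depends only on the triple. Fix the triple and an outcome $\hat z$ of this profile.

Since $z$ is admissible, some block $z_{j^*}$ is constant or does not decode to $r_{j^*}$. In the first case let $s^*$ be arbitrary, and in the second let $s^*$ be a position at which the decoding is wrong. Let $e^*$ be a most frequent value in $z_{j^*}$.

With probability $1/(6n)$ we have $(j,s,e)=(j^*,s^*,e^*)$, and then $\hat z$ accepts $a$. This gives a yes-instance of the existential variants, and of all variants if $F$ is resolute.

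*Bribery.* Let the target have the all-$e$ core, and let individual $i$ initially report the all-$(1-e)$ core. Block $i$ of the majority is again constant. Wherever $\mathrm{Enc}(r_j)$ has the value $1-e$, this value now has a majority margin of three in block $j$. So the second hypothesis of the claim holds before and after any single bribe. The arguments for the old outcomes and for false formulas are thus unchanged. For true formulas, the briber bribes $i$. ∎

For the upper bound, we enlarge the set of Kemeny outcomes by certain members of the profile. We choose them so that the manipulator's options are determined by optimization problems that do not involve the manipulator's report.

Write $\mathbf K+J$ for the profile $\mathbf K$ with $J$ added. The *excess* of $J$ is
$$\mathrm{ex}(J,\mathbf K)=\mathrm{Dist}(J,\mathbf K)-\mathrm{opt}(\mathbf K).$$
Let $\nu(J,\mathbf K)$ be the least distance from $J$ to a member of $\mathbf K$ that differs from $J$, or $\infty$ if there is no such member. Call $J$ *plausible for* $\mathbf K$ if
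$$\mathrm{Dist}(J,\mathbf K)\le\mathrm{opt}(\mathbf K+U)+d(J,U)\quad\text{for all members }U\text{ of }\mathbf K.$$
We let $F^*(\mathbf J)$ consist of the consistent judgment sets $J$ that satisfy one of the following conditions:

- (a) $\mathrm{ex}(J,\mathbf J)=0$;
- (b) $J$ occurs exactly once in $\mathbf J$ and is plausible for the rest of the profile;
- (c) $J$ occurs at least twice in $\mathbf J$ and $\mathrm{ex}(J,\mathbf J)\le2\nu(J,\mathbf J)$.

**Proposition 14.** *Part 2 of Theorem 12 holds for this procedure $F^*$.*

*Proof.* Anonymity and issue-symmetry are clear. By the triangle inequality,
$$\mathrm{opt}(\mathbf K+U)\le\mathrm{opt}(\mathbf K+V)+d(U,V)\tag{1}$$
for all consistent $U$ and $V$. Since $\mathrm{Dist}(J,\mathbf K+J')=\mathrm{Dist}(J,\mathbf K+J)+d(J,J')$, this implies
$$\mathrm{ex}(J,\mathbf K+J)\le\mathrm{ex}(J,\mathbf K+J').\tag{2}$$

*The approximation factor.* Every outcome $J\in F^*(\mathbf J)$ satisfies
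$$\mathrm{ex}(J,\mathbf J)\le2\nu(J,\mathbf J).\tag{3}$$
This needs proof only in case (b), with $\mathbf J=\mathbf K+J$ and $\mathbf K$ nonempty. Let $U$ be a member of $\mathbf K$ nearest to $J$. Plausibility and (1) give
$$\mathrm{Dist}(J,\mathbf J)=\mathrm{Dist}(J,\mathbf K)\le\mathrm{opt}(\mathbf K+U)+d(J,U)\le\mathrm{opt}(\mathbf J)+2d(J,U),$$
which is (3).

If at least half of the individuals report $J$, then $J$ is optimal on every issue and has excess 0. Otherwise $\mathrm{Dist}(J,\mathbf J)\ge\frac p2\,\nu(J,\mathbf J)$, and (3) gives $\mathrm{ex}(J,\mathbf J)\le\frac4p\,\mathrm{Dist}(J,\mathbf J)$. For $p\ge5$, we conclude that $\mathrm{Dist}(J,\mathbf J)\le\frac p{p-4}\,\mathrm{opt}(\mathbf J)$.

*The reachable sets.* Let $\mathbf K$ be the profile of the non-manipulators, and let $J$ be consistent.

If $J$ occurs in $\mathbf K$, then $J$ is reachable if and only if it satisfies (c) for the profile $\mathbf K+J$. Sufficiency is clear. For necessity, let $J\in F^*(\mathbf K+J')$. By (2) and (3),
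$$\mathrm{ex}(J,\mathbf K+J)\le\mathrm{ex}(J,\mathbf K+J')\le2\nu(J,\mathbf K+J')\le2\nu(J,\mathbf K+J).$$

If $J$ does not occur in $\mathbf K$, then $J$ is reachable if and only if it is plausible for $\mathbf K$. For sufficiency, report $J$ and use (b). For necessity, let $J\in F^*(\mathbf K+J')$. Case (c) is impossible, and case (b) gives plausibility directly. In case (a), inequality (2) gives $\mathrm{Dist}(J,\mathbf K)=\mathrm{opt}(\mathbf K+J)$, and plausibility follows from (1).

*The algorithm.* Using an NP oracle, compute $\mathrm{opt}(\mathbf K+U)$ for each member $U$ of $\mathbf K$. Given these numbers, both reachability tests run in polynomial time. So we obtain an NP-description of the reachable sets.

The old outcomes are the Kemeny outcomes together with at most $p$ members of the profile, which we can identify with the oracle. So we obtain an NP-description of the old outcomes as well. Observation 1 now decides all three existential variants. ∎

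## 7 Conclusion

In the formula-based framework, and allowing randomized reductions, the $\Sigma^p_2$-hardness of manipulation and bribery follows from majority-preservation alone. It is therefore no reason to prefer the Kemeny procedure to any other majority-preserving procedure. Unless the Polynomial Hierarchy collapses, brave control by adding or deleting issues does distinguish between such procedures. Under the same assumption, and for odd $p$, the approximation factor at which existential manipulation can cease to be $\Sigma^p_2$-hard is $1+\Theta(1/p)$.

Several questions remain open. Our reductions for the existential variants use weights in $\{0,1\}$, and we do not know whether unit weights suffice for every majority-preserving procedure. We have not settled the cautious version of control. For approximations, we do not know the best constant, the situation for even $p$, or whether the procedure in Proposition 14 can be made resolute. Finally, restricted constraint languages such as those studied in [6] may separate procedures that our results do not.
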